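# Minimax Regret for Reinforcement Learning with Delayed, Composite, and Fully Anonymous Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward Markov Decision Processes (MDPs) in which each reward is paid in delayed fragments and the learner sees only sums of fragments. When one sum per state is reported (partial anonymity), Mondal and Aggarwal (2023) obtained regret $\tilde{\mathcal O}(DS\sqrt{AT}+d(SA)^3)$. Here $S$ and $A$ count the states and actions, $D$ is the diameter, $T$ is the horizon, and $d$ measures the delay. They left open the case where a single sum is reported (full anonymity). We determine the minimax regret in both models, up to logarithmic factors, once $T$ exceeds a polynomial in the other parameters. Under partial anonymity, a polynomial-time algorithm has regret $\tilde{\mathcal O}(\sqrt{DSAT}+(D+d)S^2A)$. Under full anonymity, a policy elimination algorithm has regret $\tilde{\mathcal O}(\sqrt{(D+S)SAT}+DS^2A+dS^{5/2}A^{3/2})$. A new lower bound shows that the extra $S\sqrt{AT}$ is unavoidable even for $d=2$. Both upper bounds need the delay to be bounded only in expectation.

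## 1 Introduction

A reinforcement learning (RL) agent improves its policy by matching rewards to the decisions that earned them. Standard regret analyses take this matching for granted, but it is often unavailable. A retailer who varies promotions sees only daily revenue. A physician who adjusts a treatment sees only the combined response to recent doses. In such problems the reward is *delayed* and *composite*, meaning that it is paid in pieces over time. The feedback is also *anonymous*, because pieces from different actions are added before they are seen.

Mondal and Aggarwal (2023) carried this model from bandits to infinite-horizon MDPs. Their algorithm, DUCRL2, needs each piece to be labelled with the state that produced it. Their bound exceeds the known lower bound by a factor $\sqrt{DS}$ in the leading term. They asked whether the labels can be dropped. We close the gap and answer that question.

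### 1.1 The Challenge and Our Contribution

Without state labels, the reward function may not even be identifiable. On a deterministic cycle, a reward earned in one state and paid one step late looks like a reward earned in the next state. Only sums over long blocks are reliable. The content of a block depends on the unknown dynamics, and a policy under test may mix arbitrarily slowly.

Our algorithm stops a block as soon as it becomes informative about either the transitions or the rewards. Up to that moment, the empirical MDP simulates the true one to constant accuracy in total variation, whatever the mixing time. The learner can therefore choose its experiments by simulation, and $\tilde{\mathcal O}(S^2A)$ experiments suffice.

The table lists the bounds without logarithmic factors. None of the algorithms needs to know $D$.

| Anonymity | Result | Regret |
|---|---|---|
| Partial | Mondal and Aggarwal (2023) | $DS\sqrt{AT}+d(SA)^3$ |
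| Partial | **Theorem 1, Corollary 1** | $\sqrt{DSAT}+(D+d)S^2A$ |
| Full | **Theorem 2, Corollary 1** | $\sqrt{(D+S)SAT}+DS^2A+dS^{5/2}A^{3/2}$ |
| Either | Lower bound, Jaksch et al. (2010) | $\sqrt{DSAT}$ |
| Full | **Lower bound, Theorem 3** | $S\sqrt{AT}$ |

The bound for DUCRL2 exceeds $T$ unless $T\ge D^2S^2A$, and in that range $DS^2A\le S\sqrt{AT}$. Up to logarithms, both of our upper bounds thus improve on it whenever it is nontrivial, although the second uses less feedback. To our knowledge, no sublinear regret bound was previously known for the fully anonymous model.

### 1.2 Relevant Literature

**Regret Bounds in Non-delayed RL:** Jaksch et al. (2010) proved regret $\tilde{\mathcal O}(DS\sqrt{AT})$. The optimal rate $\sqrt{HSAT}$, where $H$ bounds the span of the optimal bias, was reached by Zhang and Ji (2019), and in polynomial time by Boone and Zhang (2024). Zamir et al. (2026) obtain $\tilde{\mathcal O}(\sqrt{HSAT}+HS^2A)$ for known $H$. Theorem 1 matches this under delayed, partially anonymous feedback whenever $d\le H$. Its proof combines their clipped discounted planning (see also Fruit et al., 2018), the $1/N$ bonus and quadratic correction of Lee and Oh (2025), and the reward estimator of Mondal and Aggarwal (2023). Our main new arguments are in Theorems 2 and 3.

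**Anonymous Feedback in Bandits:** Pike-Burke et al. (2018) and Wang et al. (2021) treat stochastic rewards, and Cesa-Bianchi et al. (2018) treat adversarial ones. These methods repeat one arm for many rounds. In an MDP, a state-action pair generally cannot be repeated at will.

**Aggregate Feedback in MDPs:** Regressing reward sums on visit counts is due to Efroni et al. (2021). Zhang et al. (2025) obtain minimax rates when one sum per episode is observed, and Du et al. (2025) study sums over segments. These models have resets, and each sum belongs to a known set of steps. Ours has neither property.

**Exploration Techniques:** Exploring until the model is known goes back to Kearns and Singh (2002). Keeping a regression design independent of its noise goes back to Auer (2002). Tarbouriech et al. (2021) and Tuynman et al. (2024) estimate the diameter as a preliminary step. Our lower bound is modelled on the multi-task bandit (Lattimore and Szepesvári, 2020).

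## 2 Problem Setting

The MDP has state space $\mathcal S$, action space $\mathcal A$, unknown mean reward $r$, and unknown kernel $p$. We take $S,A,T\ge2$. We write $z=(s,a)$, and $z_t=(s_t,a_t)$ for the pair played at time $t$. Playing $z$ at time $t$ generates a nonnegative sequence $\{r_{t,\tau}(z)\}_{\tau\ge0}$, whose $\tau$th term is paid at time $t+\tau$.

**Assumption 1.** The sequences are independent across $(t,z)$ and independent of the randomness driving the transitions. The total $\sum_\tau r_{t,\tau}(z)$ lies in $[0,1]$, its law depends only on $z$, and its mean is $r(z)$.

**Assumption 2.** For some $d\ge1$ and all $t,z$, we have $\mathbb E\sum_\tau\tau\,r_{t,\tau}(z)\le d$.

Mondal and Aggarwal (2023) require instead that, almost surely,
$$\sum_{\tau_1\ge0}\max_z\sum_{\tau\ge\tau_1}r_{t,\tau}(z)\le d.\tag{1}$$
Exchanging the sums shows that (1) implies Assumption 2. The latter also covers a unit reward with a geometric delay, which (1) excludes.

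The learner observes the states. Under *partial anonymity* it also observes, for every $s$,
$$x_t(s)=\sum_{i\le t}r_{i,t-i}(z_i)\mathbf 1(s_i=s).$$
Under *full anonymity* it observes only $x_t=\sum_sx_t(s)$.

The diameter $D$ is the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$. We assume it is finite. Write $p_zf$ and $\mathbb V_z(f)$ for the mean and variance of $f$ under $p(\cdot|z)$. The optimal average reward $\rho^*$ admits a bias function $h$, with $\min h=0$, such that
$$\Delta(z)\triangleq\rho^*+h(s)-r(z)-p_zh\ge0,\tag{2}$$
with equality for the actions of some stationary deterministic policy $\pi^*$ (Puterman, 1994).

By (2), $p_zh-h(s)\le1$. Optional stopping then shows that $h(s')-h(s)$ is at most the expected time that any strategy takes to go from $s$ to $s'$. In particular, $\max h\le D$. Throughout, $H\ge1$ is an upper bound on $\max h$, so $\Delta\le2H$.

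With $R_t=\sum_\tau r_{t,\tau}(z_t)$, the regret is
$$\mathrm{Reg}(n)=\sum_{t\le n}(\rho^*-R_t).$$
For a confidence level $\delta\in(0,1)$, put
$$\iota=\ln(100SAT/\delta),\qquad B=3d\iota.$$
The letter $C$ denotes absolute constants, and $\tilde{\mathcal O}$ hides powers of $\iota$.

## 3 DCVI and APE Algorithms

Both algorithms keep visit counts $N(z)$ and the empirical kernel $\hat p$, which is uniform where $N(z)=0$. Let $N^+=\max\{1,N\}$. A hat on a probability or variance means that it is computed under $\hat p$. Both algorithms halt after $T$ steps and break ties by a fixed order.

### 3.1 Partial Anonymity

**Algorithm 1: Delayed Clipped Value Iteration (DCVI).** The input is $T,\delta,H,d$. Set $\gamma=1-1/T$ and $\lambda=\max\{H,\iota^{-1}\sqrt{HT/(SA)}\}$. In epochs $k=1,2,\dots$, do the following.

1. Refresh $N$ and $\hat p$. For $z=(s,a)$, let $E(z)$ be the number of earlier epochs $j$ with $\pi_j(s)=a$. Let $Y(z)$ be the sum of $x_t(s)$ over those epochs. Set
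$$\beta=\sqrt{\frac{\iota}{N^+}}+\frac{BE}{N^+},\qquad \tilde r=\frac{Y}{N^+}+\beta+\frac{15\lambda\iota}{N^+}.$$
2. Define $(\mathcal Tf)(s)=\max_a\{\tilde r(s,a)+\gamma\hat p_{s,a}f\}$ and $\Gamma f=\min\{f,\min f+2H\}$. Compute $v=(\Gamma\mathcal T)^{\lceil T\ln T\rceil}0$. Let $\pi_k$ attain the maximum in $\mathcal Tv$.
3. Follow $\pi_k$ until some pair $z$ has been played $N^+(z)$ times within the epoch.

The running time is $\tilde{\mathcal O}(S^3A^2T)$.

### 3.2 Full Anonymity

Put $\kappa=64S\iota$ and
$$\xi(z)=\frac1T\big\lceil T\min\{1,\kappa/N^+(z)\}\big\rceil.$$
The algorithm also keeps a positive definite $SA\times SA$ matrix $V$. We write $\|\nu\|_{V^{-1}}^2=\nu^\top V^{-1}\nu$.

Within a block of consecutive steps, let $\nu\in\mathbb R^{SA}$ count the pairs played so far, including the current one. The current step raises

- a *transition alarm* if $\langle\xi,\nu\rangle\ge1$;
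- a *reward alarm* if $\sqrt S\,\|\nu\|_{V^{-1}}\ge1$.

We use two kinds of blocks. A *run* $(s,\pi)$ of length $L$ starts at $s$ and follows a stationary deterministic policy $\pi$. It ends after $L$ steps or at the first alarm of either kind.

An *attempt* from $s$ to $g$ follows a deterministic, history-dependent rule for at most $m$ steps. It ends early at a transition alarm. It also ends on reaching $g$ without such an alarm, which we call *arrival* and which is immediate if $s=g$. Reward alarms are ignored in attempts. We use the least $m=m(s,g)$, and a corresponding rule, for which
$$\widehat{\Pr}(\text{arrival or alarm})\ge3/4.$$
Since $\xi$ takes values in $\{1/T,2/T,\dots,1\}$, we have $m(s,g)\le T$, and dynamic programming finds the rule in polynomial time.

A *trial* of a block that starts at $s$ consists of an attempt from the current state to $s$, followed on arrival by the block itself. The quantities $N,\hat p,\xi,V$ are frozen during a trial. Afterwards, $N,\hat p,\xi$ are refreshed using all transitions seen so far.

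**Algorithm 2: Anonymous Policy Elimination (APE).** The input is $T,\delta,H,d$. Let $\bar L$ be the least element of $\{1,2,4,\dots\}$ with $\bar L\ge T/(S^2A)$, and set
$$u=4\sqrt{\bar L\iota}+\sqrt{H\bar L/S}+10H+12B\sqrt{SA\iota}.$$
Initially, $\Pi$ contains all stationary deterministic policies. In phases $L=1,2,4,\dots,\bar L$, do the following.

1. Set $V=S\cdot I$ and $q=0\in\mathbb R^{SA}$.
2. While some run $(s,\pi)$ of length $L$ with $\pi\in\Pi$ has $\widehat{\Pr}(\text{alarm})>1/4$, perform a trial of it. If the run raises a reward alarm, let $\nu$ be its count vector and $y$ the sum of $x_t$ over its steps. Then add $\nu\nu^\top$ to $V$ and $y\nu$ to $q$.
3. Set $\hat r=V^{-1}q$. Let $\hat\mu_{s,\pi}$ be the expected count vector, under $\hat p$, of $L$ uninterrupted steps of $\pi$ from $s$. The score of $\pi$ is $\min_s\langle\hat\mu_{s,\pi},\hat r\rangle$. Delete from $\Pi$ every policy whose score is more than $2u$ below the best score in $\Pi$.

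After the last phase, follow any policy in $\Pi$.

## 4 Regret Analysis

The upper bounds hold under Assumptions 1 and 2, for every initial state.

**Theorem 1.** Under partial anonymity, with probability at least $1-\delta$, DCVI satisfies, for all $n\le T$,
$$\mathrm{Reg}(n)\le C\left(\iota\sqrt{HSAT}+\iota^2HS^2A+\iota^3dS^2A\right).$$

**Theorem 2.** Under full anonymity, with probability at least $1-\delta$, APE satisfies, for all $n\le T$,
$$\mathrm{Reg}(n)\le C\iota^5\left(\sqrt{(H+S)SAT}+(D+H)S^2A+dS^{5/2}A^{3/2}\right).$$

The inputs $H$, $T$ and $d$ can all be removed.

**Corollary 1.** There are algorithms that take only $\mathcal S,\mathcal A,\delta,d$ as input and, with probability at least $1-\delta$, have the following regret for all $T$:
$$\begin{aligned}
&\tilde{\mathcal O}\big(\sqrt{DSAT}+DS^2A+dS^2A\big)&&\text{under partial anonymity},\\
&\tilde{\mathcal O}\big(\sqrt{(D+S)SAT}+DS^2A+dS^{5/2}A^{3/2}\big)&&\text{under full anonymity}.
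\end{aligned}$$
The first runs in polynomial time. If $d$ is also unknown, the bounds hold with their last terms replaced by $d^2S^3A$ and $d^2S^3A^2$, respectively.

By comparison, the analysis of DUCRL2 gives no guarantee when $d$ is underestimated.

**Theorem 3.** Let $S,A\ge10$ and $T\ge S^4A$. For every learner with fully anonymous feedback, there is an MDP with diameter at most $\lceil2\log_AS\rceil$ and $\max h\le1$ on which
$$\mathbb E\,\mathrm{Reg}(T)\ge S\sqrt{AT}/16000.$$
Its reward sequences are identically distributed over time and satisfy Assumption 1 and (1) with $d=2$. The bound holds even if the learner knows $p$.

Jaksch et al. (2010, Theorem 5) prove a lower bound of $0.015\sqrt{DSAT}$ on the expected regret without delay, for integers $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$. Take such parameters with $d\ge2$ and $T\ge(D+d)^2S^4A^2$, and put $\delta=1/T$. The minimax expected regret over MDPs with diameter at most $D$ is then
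$$\tilde\Theta\big(\sqrt{DSAT}\big)\ \text{ under partial anonymity},\qquad \tilde\Theta\big(\sqrt{(D+S)SAT}\big)\ \text{ under full anonymity}.$$
Up to logarithms, losing the state labels multiplies the regret by $\sqrt{1+S/D}$.

### 4.1 Proof Sketch of Theorem 2

Complete proofs of all results are in the appendices.

**Step 1:** The reward generated but not yet paid never exceeds $B$ (Lemma 1). The observed sum over a block is therefore within $B$ of the reward generated in it.

**Step 2:** Until a transition alarm, the laws of a block under $p$ and $\hat p$ are within $1/8$ in total variation (Lemma 5). Hence each trial raises an alarm with constant probability.

**Step 3:** Each alarm increases a product of counts or the determinant of $V$. This limits the number of trials to $\tilde{\mathcal O}(S^2A)$ (Lemma 6).

**Step 4:** At the end of a phase, every remaining policy is evaluated to accuracy $u$ (Lemma 8). Decisions within a phase ignore that phase's rewards, so a union bound over $A^S$ policies controls the noise. The transition error enters only through the single function $h$.

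**Step 5:** The optimal policy survives, and every survivor loses $\tilde{\mathcal O}(u)$ in a run of the next phase (Lemma 9). The total regret is $\tilde{\mathcal O}(S^2A(D+u))$.

### 4.2 Limitation

APE enumerates policies, so its running time is exponential in $S$. We do not know whether its rate is attainable in polynomial time. We also do not claim that the additive terms are optimal, including the quadratic dependence on $d$ when $d$ is unknown. Finally, APE needs a finite diameter, whereas the proof of Theorem 1 uses only (2) and so covers weakly communicating MDPs.

## 5 Conclusion

With state labels, delayed and composite rewards leave the leading term of the minimax regret unchanged. Without them, $\sqrt T$ regret is still attainable, but the leading term grows to $\sqrt{(D+S)SAT}$. An efficient algorithm for the fully anonymous model and the exact additive cost of delay remain open.

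## A Concentration Bounds

Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$ and all reward sequences generated before time $t$. Define the *backlog*
$$U_t=\sum_{i\le t}\sum_{\tau>t-i}r_{i,\tau}(z_i).$$
For every interval,
$$\sum_{t=i}^jx_t=\sum_{t=i}^jR_t+U_{i-1}-U_j.\tag{3}$$
The same identity holds for $x_t(s)$ if the right side is restricted to rewards generated at $s$. Write $e(z)=(\hat p_z-p_z)h$.

**Lemma 1.** There is an event $\mathcal G$ of probability at least $1-\delta/10$ on which

(a) $U_t\le B$ for all $t\le2T$.

Moreover, on $\mathcal G$, whenever $1\le N=N(z)\le T$:

(b) $\mathrm{KL}(\hat p_z\|p_z)\le2S\iota/N$;

(c) $|e(z)|\le\sqrt{2\sigma^2\iota/N}+3H\iota/N$, both for $\sigma^2=\mathbb V_z(h)$ and for $\sigma^2=\hat{\mathbb V}_z(h)$;

(d) the total reward generated by the $N$ plays of $z$ is within $\sqrt{N\iota}$ of $Nr(z)$.

The proof is in Appendix F.

**Lemma 2.** Let $f_t:\mathcal S\to[0,b]$ be $\mathcal F_t$-measurable. Let $m$ be the number of maximal intervals of $\{1,\dots,T\}$ on which $t\mapsto f_t$ is constant, and put $\Sigma_n=\sum_{t\le n}\mathbb V_{z_t}(f_t)$. Fix $\eta\in(0,1/b]$. Each of the following holds for all $n\le T$ with probability at least $1-e^{-\iota}$:
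$$\sum_{t\le n}\big(p_{z_t}f_t-f_t(s_t)\big)\le\eta\Sigma_n+\iota/\eta+bm,\tag{4}$$
$$\Sigma_n\le4b\sum_{t\le n}\big(f_t(s_t)-p_{z_t}f_t\big)_++16b^2\iota+2b^2m.\tag{5}$$

*Proof.* Let $X_t=p_{z_t}f_t-f_t(s_{t+1})$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\eta\sum_{t\le n}X_t-\eta^2\Sigma_n)$ is a supermartingale. Ville's inequality gives $\sum_{t\le n}X_t\le\eta\Sigma_n+\iota/\eta$. The remaining sum $\sum_{t\le n}(f_t(s_{t+1})-f_t(s_t))$ telescopes to at most $bm$. This proves (4).

For any kernel and any $f:\mathcal S\to[0,b]$,
$$\mathbb V_z(f)=p_zf^2-(p_zf)^2\le p_zf^2-f(s)^2+2b\big(f(s)-p_zf\big)_+.\tag{6}$$
Apply (4) to $f_t^2$ with $\eta=1/(8b^2)$, and use $\mathbb V_z(f^2)\le4b^2\mathbb V_z(f)$. This gives
$$\sum_{t\le n}\big(p_{z_t}f_t^2-f_t(s_t)^2\big)\le\Sigma_n/2+8b^2\iota+b^2m.$$
Summing (6) and rearranging proves (5). ∎

**Lemma 3.** Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable, with $m$ maximal intervals of constancy. With probability at least $1-3e^{-\iota}$, for all $n\le T$,
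$$\sum_{t\le n}\mathbb V_{z_t}(h)\le4HT+18H^2\iota,$$
$$\sum_{t\le n}I_t(\rho^*-R_t)\le\sum_{t\le n}I_t\Delta(z_t)+Hm+C\big(\sqrt{HT\iota}+H\iota\big).$$

*Proof.* The first bound is (5) for $f=H-h$, because $f(s)-p_zf\le1$. For the second, (2) gives
$$\rho^*-R_t=\Delta(z_t)+\big(p_{z_t}h-h(s_t)\big)+\big(r(z_t)-R_t\big).$$
Bound the middle terms by (4) with $f_t=I_th$ and $\eta=\min\{1/H,\sqrt{\iota/(HT)}\}$. Bound the last terms by the maximal Azuma–Hoeffding inequality. ∎

## B Proof of Theorem 1

We work on $\mathcal G$. By the per-state form of (3), each epoch counted in $E(z)$ contributes an error of at most $B$ to $Y(z)$. Together with Lemma 1(d), this gives $|Y/N^+-r|\le\beta$, also when $N=0$. Hence
$$15\lambda\iota/N^+\le\tilde r-r\le2\beta+15\lambda\iota/N^+.\tag{7}$$
Lemma 1(c), the AM–GM inequality and $\lambda\ge H$ give
$$|e(z)|\le\frac{\sigma^2}{3\lambda}+\frac{5\lambda\iota}{N^+(z)},\qquad\sigma^2\in\{\mathbb V_z(h),\hat{\mathbb V}_z(h)\}.\tag{8}$$
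For $N(z)=0$, this follows from $|e(z)|\le H$.

### B.1 Approximate optimism

**Lemma 4.** Let $\epsilon=2H/\lambda+5H/T$. In every epoch,
$$v\le\mathcal Tv,\qquad\max v-\min v\le2H,\qquad(1-\gamma)\min v\ge\rho^*-\epsilon.$$

*Proof.* The map $\Gamma\mathcal T$ is monotone, and $\Gamma\mathcal T(f+c)=\Gamma\mathcal Tf+\gamma c$ for constants $c$. Since $\tilde r\ge0$, its iterates from $0$ increase. Thus $v\le\Gamma\mathcal Tv\le\mathcal Tv$. The second claim follows from the definition of $\Gamma$.

Let $g=h+h^2/\lambda$, which takes values in $[0,2H]$. Take $z=(s,\pi^*(s))$. Then $h(s)-\hat p_zh\le1+|e(z)|$, so (6) for $\hat p$ gives
$$\frac{\hat p_zh^2-h(s)^2}{\lambda}\ge\frac{\hat{\mathbb V}_z(h)}{\lambda}-\frac{2H}{\lambda}-2|e(z)|.$$
Also, $\hat p_zh-h(s)\ge\rho^*-r(z)-|e(z)|$. Adding these inequalities and using (8) and (7), we get
$$\tilde r(z)+\hat p_zg\ge g(s)+\rho^*-2H/\lambda.$$

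Put $\rho'=\rho^*-2H/\lambda-2H/T$ and $w=g+T\rho'$. The last display gives $\mathcal Tw\ge w$. Since $\Gamma w=w$, it follows that $\Gamma\mathcal Tw\ge w$. Now $0\ge w-(T+2H)$ and $\gamma^{\lceil T\ln T\rceil}\le1/T$. By monotonicity, $v\ge w-(T+2H)/T$. Dividing by $T$ proves the third claim. ∎

### B.2 Obtaining the total regret

Fix an epoch $k$ and a pair $z=(s,\pi_k(s))$. By Lemma 4,
$$v(s)\le\tilde r(z)+\hat p_zv-\rho^*+\epsilon.$$
Let $f=v-h-\min(v-h)$, which takes values in $[0,3H]$. Combining the display with (2) gives
$$\Delta(z)+f(s)-p_zf\le\tilde r(z)-r(z)+\epsilon+e(z)+(\hat p_z-p_z)f.$$

Take $\eta=1/(24H)$. The variational formula for relative entropy yields
$$\eta(\hat p_z-p_z)f\le\mathrm{KL}(\hat p_z\|p_z)+\ln p_ze^{\eta(f-p_zf)}\le\mathrm{KL}(\hat p_z\|p_z)+\eta^2\mathbb V_z(f).$$
Hence $(\hat p_z-p_z)f\le\mathbb V_z(f)/(24H)+48HS\iota/N^+(z)$, which is trivially true also when $N(z)=0$. With (7) and (8), we obtain
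$$\Delta(z)+f(s)-p_zf\le G(z)+\frac{\mathbb V_z(f)}{24H},\tag{9}$$
where
$$G(z)=2\beta(z)+\epsilon+\frac{\mathbb V_z(h)}{3\lambda}+\frac{(20\lambda+48HS)\iota}{N^+(z)}.$$

Let $f_t$ and $G_t$ be the values of $f$ and $G(z_t)$ in force at time $t$. A pair that ends an epoch has doubled its count or received its first visit. So the number of epochs satisfies $m\le1+SA(1+\log_2T)\le2SA\iota$.

Insert (9) into (5) with $b=3H$. Since $\Delta\ge0$, we get
$$\Sigma_n\le12H\sum_{t\le n}G_t+\Sigma_n/2+CH^2(m+\iota).$$
Now sum (9), apply (4) with $\eta=1/(24H)$, and use this bound on $\Sigma_n$. The result is
$$\sum_{t\le n}\Delta(z_t)\le3\sum_{t\le n}G_t+CH(m+\iota).\tag{10}$$

At the $i$th play of $z$, the count in force satisfies $N^+(z)\ge i/2$. Therefore
$$\sum_{t:z_t=z}\frac1{N^+(z)}\le2\iota\quad\text{for each }z,\qquad\sum_{t\le T}\frac1{\sqrt{N^+(z_t)}}\le2\sqrt{2SAT}.$$
Each epoch increments $E(z)$ for exactly $S$ pairs, so the final values satisfy $\sum_zE(z)\le Sm$. The terms $BE/N^+$ thus sum to at most $2\iota BSm$. With the variance bound of Lemma 3,
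$$\sum_{t\le T}G_t\le C\left(\sqrt{SAT\iota}+BS^2A\iota^2+HT/\lambda+\lambda SA\iota^2+HS^2A\iota^2\right).$$

Substitute $\lambda$ and $B$, and combine (10) with Lemma 3 for $I_t=1$. This proves the theorem, with failure probability at most $\delta/10+5e^{-\iota}\le\delta$. ∎

## C Proof of Theorem 2

### C.1 The number of trials

The *record* of a block is its sequence of states and actions, omitting the state that follows an alarm. The record determines the block's alarms, its count vector, and whether it ends in arrival.

**Lemma 5.** Suppose the frozen estimates satisfy Lemma 1(b). Then the laws of the record of any block under $p$ and $\hat p$ differ by at most $1/8$ in total variation. Moreover, $m(s,g)\le8D$ for all $s,g$.

*Proof.* The record includes a transition only if its step raised no alarm. The values $\xi(z)$ of these steps sum to less than $1$. Each such step has $\xi(z)<1$, so $\kappa/N(z)\le\xi(z)$ and $\mathrm{KL}(\hat p_z\|p_z)\le\xi(z)/32$. By the chain rule, the relative entropy of the record under $\hat p$ with respect to $p$ is at most $1/32$. Pinsker's inequality gives the first claim.

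By Markov's inequality, some deterministic policy reaches $g$ from $s$ within $\lfloor8D\rfloor$ steps with true probability at least $7/8$. The attempt that uses this policy ends in arrival or alarm with true probability at least $7/8$. Its empirical probability of doing so is therefore at least $3/4$. ∎

**Lemma 6.** Let $K=\lceil520S^2A\iota^2\rceil$. Each phase has at most $4S^2A\iota$ reward alarms, and there are at most $K$ alarms in total. The probability that $\mathcal G$ holds and more than $32K$ trials are started is at most $e^{-\iota}$.

*Proof.* We have $\xi\le4\kappa/(N+\kappa)$. A trial with a transition alarm therefore multiplies $\prod_z(1+N(z)/\kappa)$ by at least
$$1+\sum_z\frac{\nu(z)}{N(z)+\kappa}\ge1+\frac1{4\kappa}.$$
This product starts at $1$ and never exceeds $e^{SA\iota}$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, there are at most $8\kappa SA\iota=512S^2A\iota^2$ transition alarms.

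A reward alarm multiplies $\det V$ by $1+\|\nu\|^2_{V^{-1}}\ge1+1/S$. The eigenvalues of $V$ lie in $[S,S+T^2]$, so $\det V$ grows by a factor of at most $e^{2SA\iota}$ in a phase. This allows at most $4S^2A\iota$ reward alarms per phase. There are at most $2\iota$ phases, which gives the total $K$.

Suppose Lemma 1(b) holds at the start of a trial. By Lemma 5, the initial attempt ends in arrival or alarm with probability at least $5/8$. After arrival, the chosen block raises an alarm with probability at least $1/8$. The trial thus raises an alarm with conditional probability at least $1/16$.

Call index $i$ successful if trial $i$ raises an alarm, is not completed by time $T$, or starts with Lemma 1(b) violated. Each index is successful with conditional probability at least $1/16$. If $\mathcal G$ holds and more than $32K$ trials start, then at most $K$ of the first $32K$ indices are successful. By the Chernoff bound, this has probability at most $e^{-K/4}\le e^{-\iota}$. ∎

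### C.2 Accuracy at the end of a phase

**Lemma 7.** Fix a kernel and a stationary policy, and let $\nu_n$ count the first $n$ pairs played. Let $\omega$ be a seminorm that is at most $b$ on each standard basis vector. Suppose that, from every initial state, $\max_{n\le L}\omega(\nu_n)<c$ with probability at least $1/2$. Then, from every initial state and for every integer $k\ge0$,
$$\Pr\big(\omega(\nu_L)>k(b+c)\big)\le2^{-k},\qquad\mathbb E\,\omega(\nu_L)\le2(b+c).$$

*Proof.* Cut the path whenever the count vector of the current piece reaches seminorm $c$. Every piece has seminorm at most $b+c$. By the strong Markov property, $k$ cuts occur within $L$ steps with probability at most $2^{-k}$. With fewer than $k$ cuts there are at most $k$ pieces, and the triangle inequality gives the tail bound. Summing over $k$ bounds the mean. ∎

**Lemma 8.** On $\mathcal G$, outside an event of probability $\delta/100$, the following holds in step 3 of every phase. For all $s$ and all $\pi\in\Pi$, the vector $\hat\mu=\hat\mu_{s,\pi}$ satisfies
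$$\big|\langle\hat\mu,\hat r\rangle-L\rho^*+\langle\hat\mu,\Delta\rangle\big|\le u.$$

*Proof.* The loop has ended, so a run of $\pi$ from any state has empirical alarm probability at most $1/4$. Apply Lemma 7 under $\hat p$, with $b=c=1$, to the seminorms $\sum_z\xi(z)|\nu(z)|$ and $\sqrt S\|\nu\|_{V^{-1}}$. Jensen's inequality then gives
$$\langle\hat\mu,\xi\rangle\le4,\qquad\|\hat\mu\|_{V^{-1}}\le4/\sqrt S.\tag{11}$$

*Transition error.* For any $f:\mathcal S\to[0,b]$, telescoping under $\hat p$ gives
$$\Big|\sum_{z=(s',a)}\hat\mu(z)\big(\hat p_zf-f(s')\big)\Big|\le b.\tag{12}$$
Let $Z=\langle\hat\mu,|e|\rangle$. By (2) and (12),
$$\big|\langle\hat\mu,r\rangle-L\rho^*+\langle\hat\mu,\Delta\rangle\big|\le H+Z.\tag{13}$$

For every $z$,
$$|e(z)|\le\sqrt{\hat{\mathbb V}_z(h)\xi(z)/(32S)}+H\xi(z).$$
If $\xi(z)<1$, this follows from Lemma 1(c) and $\iota/N(z)\le\xi(z)/(64S)$. If $\xi(z)=1$, it follows from $|e(z)|\le H$.

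Put $W=\sum_z\hat\mu(z)\hat{\mathbb V}_z(h)$. Cauchy–Schwarz and (11) give $Z\le\sqrt{W/(8S)}+4H$.

Next apply (6) under $\hat p$ to $f=H-h$. For $z=(s',a)$, this function satisfies $f(s')-\hat p_zf\le1+|e(z)|$. Using (12) for $f^2$, we get $W\le H^2+2H(L+Z)$. Consequently,
$$Z\le\frac H{\sqrt8}+\frac12\sqrt{\frac{HL}S}+\frac12\sqrt{HZ}+4H\le\frac12\sqrt{\frac{HL}S}+\frac Z2+\frac92H.$$
So $Z\le\sqrt{HL/S}+9H$, and the right side of (13) is at most $\sqrt{HL/S}+10H$.

*Reward error.* Let $(\nu_j,y_j)$, for $j\le J$, be the observations stored in this phase. Lemma 6 gives $J\le4S^2A\iota$. By (3),
$$y_j=\langle\nu_j,r\rangle+\zeta_j+b_j,$$
where $|b_j|\le B$ and $\zeta_j$ is the sum of $R_t-r(z_t)$ over run $j$. Put $w_j=\hat\mu^\top V^{-1}\nu_j$. Then
$$\langle\hat\mu,\hat r-r\rangle=\sum_jw_j\zeta_j+\sum_jw_jb_j-S\hat\mu^\top V^{-1}r.\tag{14}$$

Since $\sum_j\nu_j\nu_j^\top\preceq V$, (11) gives $\sum_jw_j^2\le16/S$. The second term of (14) is therefore at most $4B\sqrt{J/S}\le8B\sqrt{SA\iota}$ in absolute value. The third is at most $4\sqrt{SA}$ in absolute value, because $\|r\|_{V^{-1}}\le\sqrt A$.

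For the first term, condition on all the transition randomness and on the reward sequences generated before the phase. These determine the set $\Pi$ used in the phase. No decision in step 2 uses $q$, so they also determine the phase's entire trajectory, its stored runs, $\hat\mu$, and the weights $w_j$.

By Assumption 1, the totals $R_t$ within the phase are still independent under this conditioning, with means $r(z_t)$. Their squared coefficients in $\sum_jw_j\zeta_j$ sum to at most $16L/S$. Hoeffding's inequality gives
$$\Pr\Big(\Big|\sum_jw_j\zeta_j\Big|>4\sqrt{L\iota}\Big)\le2e^{-2S\iota}.$$
A union bound over at most $2\iota SA^S$ choices of phase, state and policy costs at most $\delta/100$.

The transition and reward errors add up to at most $u$. ∎

Call $\pi$ *$L$-good* if, under the true kernel and from every initial state, $L$ steps of $\pi$ satisfy $\sum_t\Delta(z_t)<32u$ with probability at least $1/2$.

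**Lemma 9.** Suppose $\mathcal G$ and the conclusion of Lemma 8 hold. Then $\pi^*$ is never deleted, and every policy that survives phase $L$ is $L$-good.

*Proof.* Let $c(\pi)=\max_s\langle\hat\mu_{s,\pi},\Delta\rangle\ge0$. The score of $\pi$ is within $u$ of $L\rho^*-c(\pi)$. Since $\Delta$ vanishes on the actions of $\pi^*$, we have $c(\pi^*)=0$. So $\pi^*$ survives, and every survivor has $c(\pi)\le4u$.

Take a survivor and any initial state. By Markov's inequality, $L$ steps accumulate $\sum_t\Delta(z_t)\ge32u$ with empirical probability at most $1/8$. An alarm has empirical probability at most $1/4$. Thus, with empirical probability at least $5/8$, the run completes $L$ steps with no alarm and $\sum_t\Delta(z_t)<32u$. This event depends only on the record, so its true probability is at least $1/2$ by Lemma 5. ∎

### C.3 Obtaining the total regret

A *stretch* is a sequence of at most $L$ consecutive steps of an $L$-good policy, begun at a stopping time. Apply Lemma 7 with $\omega(\nu)=\sum_z\Delta(z)|\nu(z)|$, $b=2u$ and $c=32u$. Except with conditional probability $e^{-\iota}$, a stretch has
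$$\sum_t\Delta(z_t)\le34u\lceil2\iota\rceil.$$
We take a union bound over the at most $T$ stretches used below.

A run in the first phase has one step and contributes at most $2H$. By Lemma 9, each later run splits into at most two stretches. The play after the last phase splits into at most $\lceil T/\bar L\rceil\le S^2A$ stretches.

By Lemma 6 there are at most $32K$ trials. By Lemma 5, their attempts occupy at most $256KD$ steps, each with regret at most $1$. Apply Lemma 3 with $I_t$ indicating the steps outside attempts, so that $m\le64K+2$. We obtain
$$\mathrm{Reg}(n)\le C\big(KD+Ku\iota+\sqrt{HT\iota}\big).$$
Since $\bar L\le1+2T/(S^2A)$,
$$S^2A\,u\le C\iota^{3/2}\big(S\sqrt{AT}+\sqrt{HSAT}+HS^2A+dS^{5/2}A^{3/2}\big).$$
This gives the stated bound. The failure probability is at most $\delta/10+\delta/100+(T+4)e^{-\iota}\le\delta$. ∎

## D Proof of Corollary 1

**Unknown $H$.** Begin with the following loop. While the attempt from some $s$ to some $g$ has $\widehat{\Pr}(\text{alarm})>1/4$, perform a trial of that attempt. The proofs of Lemmas 5 and 6 apply unchanged. With probability at least $1-\delta$, the loop therefore uses at most $CDS^2A\iota^2$ steps. Its computations take polynomial time.

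When the loop ends, put $\hat D=\max_{s,g}m(s,g)$, so that $1\le\hat D\le8D$. Every attempt now ends in arrival with empirical probability at least $1/2$, and hence with true probability at least $3/8$. Repeating these attempts reaches any target in expected time at most $8\hat D/3$. By the optional stopping bound in Section 2, $H=3\hat D$ satisfies $\max h\le H\le24D$.

Start DCVI or APE afresh with this $H$ for the remaining steps. Earlier play affects their analysis only through the backlog, which Lemma 1(a) covers.

**Unknown $T$.** Restart the whole procedure with horizons $T_i=2^i$, for $i\ge1$. Use confidence level $\delta/(4i^2)$ for each of its two parts. Stage $i$ ends before time $2T_i$, so Lemma 1(a) again covers the backlog. Theorems 1 and 2 hold for every prefix of a stage. Summing over stages gives the first two bounds.

**Unknown $d$.** Let $Q=S^3A$ under partial anonymity and $Q=S^3A^2$ under full anonymity. In stage $i$, use the input $d_i=\max\{1,\sqrt{T_i/Q}\}$.

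Stages with $d_i<d$ have total length at most $2d^2Q$. In all other stages, Assumption 2 holds with $d_i$. The delay term is then $\tilde{\mathcal O}(\sqrt{SAT_i}+Q)$ for DCVI and $\tilde{\mathcal O}(S\sqrt{AT_i}+Q)$ for APE. Summing over stages completes the proof. ∎

## E Proof of Theorem 3

### E.1 The instances

Identify $\mathcal S$ with $\mathbb Z/S\mathbb Z$. Put $b=\lfloor A/2\rfloor$ and
$$\epsilon=\frac{S}{160}\sqrt{\frac AT}\le\frac1{160S}.$$
There are $b$ *steering* actions, which send $s$ to $bs+i$ for $i=0,\dots,b-1$. In $k$ steps they reach every state $b^ks+j$ with $0\le j<b^k$. Since $b^2\ge A$, the diameter is at most $\lceil2\log_AS\rceil$.

The other $A'=\lceil A/2\rceil\ge5$ actions are *regular* and are labelled $1,\dots,A'$. A regular action at time $t$ leads to state $W_{t+1}$, where $W_1,W_2,\dots$ are independent and uniform on $\mathcal S$.

An instance is indexed by $\theta\in\{0,1,\dots,A'\}^{\mathcal S}$. Its rewards have three parts:

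- Every action immediately pays an independent amount with density $\varphi(y)=4\sin^2(2\pi y)$ on $[0,1/2]$.
- A regular action immediately pays a further $1/4$.
- If $\theta_s\ne0$, action $\theta_s$ at state $s$ also pays $\epsilon/S$ at each of the next $S$ steps.

Totals lie in $[0,1]$, and the left side of (1) is at most $1+\epsilon S\le2$.

Equation (2) holds with $\rho^*=1/2+\epsilon|\{s:\theta_s\ne0\}|/S$ and, up to an additive constant, $h(s)=\epsilon\mathbf 1(\theta_s\ne0)$. Steering actions have $\Delta\ge1/8$. If $\theta_s\ne0$, every action at $s$ other than $\theta_s$ has $\Delta\ge\epsilon$. Telescoping (2) gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\mathbb E\sum_{t\le T}\Delta(z_t)-\epsilon.\tag{15}$$

Draw the $\theta_s$ independently. Each is $0$ with probability $1/2$ and is otherwise a uniform regular action. From now on, $\mathbb E$ includes this draw. Let $P_{s,a}$ and $\mathbb E_{s,a}$ denote conditioning on $\theta_s=a$. Suppose, for a contradiction, that
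$$\mathbb E\,\mathrm{Reg}(T)<S\sqrt{AT}/16000.\tag{16}$$

### E.2 Most states are visited almost at random

Let $M$ be the number of steering actions played. By (15) and (16), $\mathbb EM+1\le S\sqrt{AT}/2000+2$.

Let $K_s$ count the times $t\le T$ with $\mathbf 1(s_t=s)\ne\mathbf 1(W_t=s)$. Then $\sum_sK_s\le2(M+1)$. Also $\mathbb E_{s,0}K_s\le2\mathbb EK_s$, since $\theta_s=0$ has probability $1/2$. Hence at least $S/2$ states satisfy
$$\mathbb E_{s,0}K_s\le\frac{8(\mathbb EM+1)}S\le\frac{\sqrt{AT}}{250}+\frac{16}S\le\frac{T}{10S^2}.\tag{17}$$
The last step uses $T\ge S^4A$ and $S,A\ge10$. Fix such a state $s$.

Under $P_{s,0}$, Markov's inequality shows that $K_s>T/(4S)$ has probability at most $0.04$. By Chebyshev's inequality, fewer than $3T/(4S)$ of $W_1,\dots,W_T$ equal $s$ with probability at most $16S/T\le0.01$. So $s$ is visited at least $T/(2S)$ times with probability at least $0.95$.

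Let $F_a$ be the event that actions other than $a$ are played at $s$ at least $T/(4S)$ times. At most one action accounts for more than half of the visits to $s$. Therefore
$$\frac1{A'}\sum_{a=1}^{A'}P_{s,0}(F_a)\ge0.95\cdot\frac45\ge\frac34.\tag{18}$$

### E.3 The rewarded action is hard to detect

Let $n_t(a)$ count the plays of $(s,a)$ in the $S$ steps preceding $t$. Fix the other coordinates of $\theta$. Given the past and $z_t$, changing $\theta_s$ from $0$ to $a$ translates the density of $x_t$ by
$$c_t(a)=\epsilon\,n_t(a)/S.$$
All other conditional laws in the interaction are unchanged.

Within the same window, let $g_t$ count the times with $W_i=s$, and let $k_t$ count the times that contribute to $K_s$. Then
$$\sum_an_t(a)^2\le(g_t+k_t)^2\le2g_t^2+2Sk_t.$$
We have $\mathbb E_{s,0}g_t^2\le2$ and $\sum_tk_t\le SK_s$. So (17) gives $\mathbb E_{s,0}\sum_{t,a}n_t(a)^2\le5T$, and
$$\frac1{A'}\sum_a\mathbb E_{s,0}\Big[20\sum_{t\le T}c_t(a)^2\Big]\le\frac{200\epsilon^2T}{S^2A}=\frac1{128}.$$
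Define $G_a=\{20\sum_{t\le T}c_t(a)^2\le1/32\}$. By Markov's inequality,
$$\frac1{A'}\sum_aP_{s,0}(G_a^c)\le\frac14.\tag{19}$$

Extended by zero, $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $4\pi^2$. The Hellinger affinity of $\varphi$ and its translate by $c$ is therefore
$$\int\sqrt{\varphi(y)\varphi(y-c)}\,dy=1-\tfrac12\big\|\sqrt\varphi-\sqrt{\varphi(\cdot-c)}\big\|_2^2\ge1-20c^2.$$

Define an auxiliary law $Q_a$ on histories. It applies the translation $c_t(a)$ as long as $20\sum_{i\le t}c_i(a)^2\le1/32$, and applies no translation afterwards. This condition is known before $x_t$ is drawn. The laws $Q_a$ and $P_{s,a}$ agree on subsets of $G_a$.

We claim that the affinity of $Q_a$ and $P_{s,0}$ is at least $1-1/32$. By backward induction, if an amount $\alpha$ of the budget $1/32$ remains, the laws of the remaining history have affinity at least $1-\alpha$. Indeed, a step that uses $\alpha'\le\alpha$ gives affinity at least $(1-\alpha')(1-\alpha+\alpha')\ge1-\alpha$.

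Laws with affinity at least $1-\alpha$ are within $\sqrt{2\alpha}$ in total variation, which here equals $1/4$. Averaging over the other coordinates of $\theta$, we get
$$P_{s,a}(F_a)\ge Q_a(F_a\cap G_a)\ge P_{s,0}(F_a)-P_{s,0}(G_a^c)-\tfrac14.$$
By (18) and (19), the average of $P_{s,a}(F_a)$ over the regular actions is at least $1/4$.

Finally, sum over the states that satisfy (17):
$$\mathbb E\sum_{t\le T}\Delta(z_t)\ge\frac S2\cdot\frac12\cdot\frac14\cdot\frac{\epsilon T}{4S}=\frac{\epsilon T}{64}.$$
Since $T\ge10^5$, (15) gives $\mathbb E\,\mathrm{Reg}(T)\ge\epsilon T/100=S\sqrt{AT}/16000$. This contradicts (16). Hence some instance $\theta$ has the claimed regret. ∎

## F Proof of Lemma 1

For (a), fix $t\le2T$ and let $Z_i=\sum_{\tau>t-i}r_{i,\tau}(z_i)\in[0,1]$. Assumptions 1 and 2 give $\mathbb E[Z_i|\mathcal F_i]\le d/(t-i+1)$. Since $e^x\le1+2x$ on $[0,1]$, iterated conditioning yields
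$$\mathbb Ee^{U_t}\le\exp\big(2d(1+\ln t)\big)\le e^{2d\iota}.$$
By Markov's inequality, $\Pr(U_t>3d\iota)\le e^{-\iota}$.

For the other parts, fix $z$ and a sample size $N\le T$. The next states following successive plays of $z$ are independent and identically distributed. So are the reward totals of those plays.

For (b), the method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives
$$\Pr\big(\mathrm{KL}(\hat p_z\|p_z)>x\big)\le(N+1)^Se^{-Nx}.$$
At $x=2S\iota/N$, this is at most $e^{-\iota}$.

Part (c) with the true variance is Bernstein's inequality, and fails with probability at most $2e^{-\iota}$. For the empirical variance we use Theorem 1 of Audibert et al. (2009). It states that, for $N$ independent and identically distributed samples in $[0,H]$ whose empirical distribution has variance $\hat\sigma^2$, the sample mean is within $\sqrt{2\hat\sigma^2\iota/N}+3H\iota/N$ of the true mean with probability at least $1-3e^{-\iota}$.

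Part (d) is Hoeffding's inequality, and fails with probability at most $2e^{-\iota}$.

A union bound over $t$, $z$ and $N$ gives a total failure probability of at most $(2T+8SAT)e^{-\iota}\le\delta/10$. ∎
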